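# A Helly-Type Theorem for Semiinfinite Systems with Several Solutions, and Its Limits

Claude

*Autonomous unpublished manuscript*

If every finite part of a compactly indexed, upper semicontinuous system of strict convex inequalities on an open convex subset of $R^n$ can be satisfied by $k$ points (each inequality by one of them), then the number of points needed for the whole system is, in the worst case, linear in $k$ for $n\le 2$, at least of order $k^{5/4}$ for $n\ge3$, and subquadratic for each fixed $n$, with an exponent that tends to 2 as $n\to\infty$.

## 1. INTRODUCTION

A *strict semiinfinite convex system* has the form

$$\text{(S)}\qquad g(x,t)<0,\qquad t\in T,$$

where $x$ ranges over an open convex set $D\subset R^n$, the space $T$ is compact, and the real function $g$ is convex in $x$ and upper semicontinuous in $t$.

Ben-Tal, Rosinger, and Ben-Israel [5, Corollary 2.4], building on Klee [14], showed that (S) is solvable as soon as any $n+1$ of its inequalities are. Their reduction of semiinfinite programs to finite ones rests on this fact; see also Borwein [8]. We ask how far it extends when several points are allowed, each inequality having to hold at one of them. This is the setting of finite adaptability in robust optimization [6].

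Call $\{K_t:t\in T\}$ a *compact family* if $T$ is compact, each $K_t\subset R^n$ is open and convex, and $\{t:x\in K_t\}$ is open for every $x$. The solution sets of the inequalities in (S) form such a family. A set *pierces* a family if it meets every member. Let $\kappa(n,k)$ be the least $N$ for which the following holds:

*If every finite subfamily of a compact family in $R^n$ can be pierced by $k$ points, then the family can be pierced by $N$ points.*

This function is nondecreasing in both variables, and $\kappa(n,1)=1$ by [5]. Some loss is unavoidable for $k=2$. Finitely many open half-spaces with the origin on their boundary are pierced by a generic pair $\pm x$, but all of them together need $n+1$ points.

We know of no earlier study of the growth of $\kappa(n,k)$ in $k$. The method of Alon and Kleitman [3] bounds it by the size of weak $\varepsilon$-nets with $\varepsilon$ of order $1/k$. This gives $O(k^{3/2})$ in the plane [12], and exponents near $n-\frac12$ for $n\ge 3$ [17]. General bounds for weak nets must be superlinear in the plane [9], and their exponent tends to infinity with $n$, by a recent theorem of Bhore, Browne, and Zheng [7]. The examples in [7, 9] give no nontrivial lower bound for $\kappa$, because they are finite families.

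We prove that, with $c>0$ absolute and $s$ any positive integer,

$$\kappa(3,k)\ge ck^{5/4},\qquad \kappa(2s^2+s,k)\ge \frac{k^{2-4/s}}{128s^2},$$

$$\kappa(2,k)\le514k,\qquad \kappa(n,k)\le C_nk^{2-1/(3n^2+3n+1)}.$$

Thus the theorem of [5] extends with a constant-factor loss exactly when $n\le2$. For large $n$ the exponent lies between $2-O(n^{-1/2})$ and $2-\Omega(n^{-2})$, so 2 is the least exponent valid in every fixed dimension. We do not determine the exponent for any individual $n\ge3$.

Section 2 constructs the examples (Theorems 2.3 and 2.4), and Section 3 proves the upper bounds (Theorems 3.2 and 3.5). Section 4 translates the results to programs, where the examples can be given continuous data and $T=[0,1]$. We write $[k]=\{1,\dots,k\}$.

## 2. FAMILIES THAT NEED MANY POINTS

The examples are built on $k$ short vertical segments. A member of the family follows one segment down to some height, switches to another, and so on until it reaches height zero. Finitely many members are pierced by one low point on each segment. A set piercing all members must behave like a word containing all orderings of a large set of letters.

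Our first lemma is a form of the classical quadratic bound for such words (cf. [15]). A *mark* on a set $Z$ is a pair $(p,\rho)$ with $p\in Z$ and $\rho>0$.

**Lemma 2.1.** *Let $\theta>0$, and let a set $Z$ of size $\ell$ carry fewer than $\ell^2/2$ marks. Then there are an ordering $p_1,\dots,p_\ell$ of $Z$ and numbers $\theta=r_0\ge r_1\ge\dots\ge r_\ell=0$ such that no mark $(p_j,\rho)$ satisfies $r_j<\rho<r_{j-1}$.*

*Proof.* Given $r_{j-1}$, assign to each unused $p$ the largest $\rho<r_{j-1}$ for which $(p,\rho)$ is a mark, or 0 if there is none. Let $p_j$ have the smallest assigned value, and call that value $r_j$. If $r_j>0$, at least $\ell-j+1$ marks have $r_j\le\rho<r_{j-1}$. Hence $r_\ell>0$ would require $\ell(\ell+1)/2$ marks. ■

Let $P$ be a set of size $k$, let $a_p\in R^n$ for $p\in P$, and fix $0<\theta<1\le\Lambda$. Put
$$V=\{v\in R^n:v_n=1,\ |v-e_n|<\theta\}.$$
For $Z\subset P$, a *$Z$-representation* of a point $y$ is an expression

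$$y=\sum_{p\in Z}\alpha_p(a_p+h_pv_p),\qquad \alpha_p\ge0,\quad\sum\alpha_p=1,\quad0<h_p<\theta,\quad v_p\in V.$$

A mark $(p,\rho)$ *detects* this representation if $\alpha_p>0$ and $\rho/\Lambda\le h_p\le\Lambda\rho$.

**Lemma 2.2.** *Suppose that for every $Y\subset R^n$ with $|Y|\le N$ there are a set $Z\subset P$ and fewer than $|Z|^2/2$ marks on $Z$ which together detect all $Z$-representations of points of $Y$. Then $\kappa(n,k)>N$.*

*Proof.* An index $t$ consists of an ordering $p_1,\dots,p_k$ of $P$ and numbers $\theta=r_0\ge\dots\ge r_k=0$. Thus $T$ is a finite disjoint union of simplices. Put

$$K_t=\operatorname{conv}\bigcup_{j=1}^k\{a_{p_j}+hv:\ \Lambda r_j<h<r_{j-1}/\Lambda,\ v\in V\}.\tag{1}$$

Each set in the union is open and convex. Membership of a given point in $K_t$ is witnessed by finitely many strict inequalities in the $r_j$. Hence this is a compact family.

For each $t$, some $j$ has $r_j=0<r_{j-1}$, and then $a_{p_j}+he_n\in K_t$ for all small $h>0$. Any finite subfamily is therefore pierced by $\{a_p+he_n:p\in P\}$ for small $h$.

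Given $Y$, take $Z$ and its marks and apply Lemma 2.1. Extend the result to an index $t$ by listing $P\setminus Z$ last, with $r_j=0$. A point of $Y\cap K_t$ would have a $Z$-representation with $\Lambda r_j<h_{p_j}<r_{j-1}/\Lambda$ whenever $\alpha_{p_j}>0$. A mark $(p_j,\rho)$ detecting it would satisfy $r_j<\rho<r_{j-1}$. Hence $Y\cap K_t=\varnothing$. ■

In both applications the points $a_p$ are quadratic lifts of integer points. Bhore, Browne, and Zheng [7] used such lifts for weak nets, including lifts of the Elekes grid below, and exploited the fact that a convex combination of lifted points determines their span. Small quadratic perturbations appear in [12], following Keller. Here we must also control the heights at which a point can be represented.

**Theorem 2.3.** *For every integer $\ell\ge2$, we have $\kappa(3,2\ell^4)\ge\ell^5/4$.*

*Proof.* (i) Let $P=[\ell]\times[2\ell^3]$, with coordinates $(u,w)$. Consider the $\ell^5$ lines $\lambda$ given by $w=au+b$, with $a\in[\ell^2]$ and $b\in[\ell^3]$. Each contains $\ell$ points of $P$, and each point lies on at most $\ell^2$ lines. For a small $\eta>0$ put

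$$\Phi(u,w)=(u,u^2,w+\eta w^2),\qquad a_p=\Phi(p),\qquad Q_\lambda=\operatorname{conv}\Phi(\lambda\cap P).$$

The affine function
$$f_\lambda(x)=x_3-(a+2\eta ab)x_1-\eta a^2x_2-b-\eta b^2$$
vanishes on $\Phi(\lambda)$.

We claim that, for small $\eta$, whenever three polygons $Q_\lambda$ have a common point, the three gradients $\nabla f_\lambda$ are independent and the point is $a_p$ for some $p\in P$ on all three lines.

On $Q_\lambda$ we have $1\le x_1\le\ell$ and $x_3=ax_1+b+O(\eta)$. So for small $\eta$ the three lines must share a point $(u,w)$, and their slopes are distinct. The determinant of the gradients is $\eta(\Delta+O(\eta))$, where $\Delta\ne0$ is a Vandermonde determinant up to sign. The three planes therefore meet only in $\Phi(u,w)$. This point satisfies $x_2=x_1^2$, so it lies in $Q_\lambda$ only if it is a vertex. This proves the claim.

Fix such an $\eta$. Choose $C\ge3\ell$ so that all $|\nabla f_\lambda|\le C$, and so that every triple in the claim satisfies
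$$\max_\lambda|f_\lambda(y)|\ge|y-a_p|/C\qquad\text{for all }y.$$
Put $C'=C(2C+2)$ and $\Lambda=4C$. Call $\lambda$ *near* $y$ if $\operatorname{dist}(y,Q_\lambda)\le2\theta$. Choose $\theta\le1/(2C')$ so small that the polygons of the lines near any one point have a common point. This is possible since there are finitely many polygons, all compact.

(ii) Each point $y$ will discard at most two lines and create at most one mark. If at most two lines are near $y$, discard them. Otherwise all lines near $y$ pass through one $p\in P$. Put $\rho=|y-a_p|$ and discard the near lines with $|f_\lambda(y)|<\rho/C$, of which there are at most two. Create the mark $(p,\rho)$ if $\rho>0$.

Suppose that $\lambda$ is not discarded and that $y$ has a $(\lambda\cap P)$-representation. Put $\bar h=\sum\alpha_{p'}h_{p'}$ and $y_0=\sum\alpha_{p'}a_{p'}\in Q_\lambda$. Then
$$|y-y_0|\le2\bar h<2\theta,\qquad \bar h/2\le f_\lambda(y)\le2\bar h.$$
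Thus $\lambda$ is near $y$, the second case applies, and
$$\rho/(2C)\le\bar h\le2C\rho.$$
In particular, $\rho>0$.

Write $p=(u,w)$. The affine function $x_2-2ux_1+u^2$ vanishes at $a_p$ and is at least 1 at the other vertices of $Q_\lambda$. Hence
$$1-\alpha_p\le C|y_0-a_p|\le C(\rho+2\bar h)\le C'\bar h\le\tfrac12.$$
The vertices other than $a_p$ contribute at most $\theta C'\bar h\le\bar h/2$ to $\bar h$. It follows that $\bar h/2\le h_p\le2\bar h$, so $(p,\rho)$ detects the representation.

(iii) If $|Y|\le N$, at most $2N$ lines are discarded. There are at most $N\ell^2$ incidences between marks and lines, so at most $2N$ lines carry $\ell^2/2$ or more marks. If $4N<\ell^5$, some line $\lambda$ is of neither kind, and Lemma 2.2 applies with $Z=\lambda\cap P$. ■

**Theorem 2.4.** *For all positive integers $s$ and $k$,*
$$\kappa(2s^2+s,k)\ge k^{2-4/s}/(128s^2).$$

*Proof.* Put $q=\lceil(2k^2)^{1/s}\rceil$, so that $q^2\le16k^{4/s}$. It suffices to verify the hypothesis of Lemma 2.2 for $N<k^2/(8s^2q^2)$.

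(i) There is a set $P\subset\{1\}\times[q]^{2s-1}$ of size $k$ such that

$$|P\cap E|<2\dim E\quad\text{for every linear subspace $E$ with }1\le\dim E\le s.\tag{2}$$

Indeed, draw $k$ vectors uniformly and independently. A fixed subspace of dimension at most $s$ contains a given draw with probability at most $q^{-s}$. If an $r$-dimensional subspace contains $2r$ draws, then $r$ of them lie in the span of the other $r$. The probability that this happens for some $r\le s$ is at most $\sum_{r=1}^s(k^2q^{-s})^r<1$. The case $r=1$ also ensures that the draws are distinct.

Call $S\subset P$ *small* if its span has dimension at most $s$. Then $|S|<2s$. For $\gamma\in R^P$ put $\pi(\gamma)=\sum\gamma_ppp^{\mathsf T}$. If $\gamma\ge0$, the range of this matrix is the span of the support of $\gamma$. With the Frobenius norm on matrices, there is a constant $C$ such that

$$\|\alpha-\beta\|_1\le C\|\pi(\alpha)-\pi(\beta)\|\quad\text{if $\alpha,\beta\ge0$ and $\beta$ has small support.}\tag{3}$$

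To see this, fix a small $S$ and consider the closed cone of vectors $\gamma$ that are nonnegative outside $S$. Suppose that $\pi(\gamma)=0$ for a nonzero $\gamma$ in this cone. Then $\pi(\gamma^+)=\pi(\gamma^-)$, so two disjoint subsets of $P$ span the same nonzero subspace of dimension at most $s$. This contradicts (2). Compactness of the unit sphere of the cone now gives (3).

(ii) Put $n=2s^2+s$. Identify $R^{n-1}$ isometrically with the affine space of symmetric $2s\times2s$ matrices whose first entry is 1. Let $a_p=(pp^{\mathsf T},0)$ and $\Lambda=4s$. Every representation of a point $y=(X,h)$ satisfies

$$h=\sum\alpha_ph_p>0,\qquad\|\pi(\alpha)-X\|\le\theta h.\tag{4}$$

A vector $c\in[q]^{2s-1}$ divides the points $p=(1,p')$ of $P$ into at most $2sq^2$ *classes*, according to the value $b=c\cdot p'$. Each class is $P\cap w^\perp$ for the integer vector $w=(-b,c)$. Let $W$ bound $|w|^2$ for all these vectors. Choose $\theta\in(0,1)$ so that

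$$C\theta\bigl(2+2kW\max_{p\in P}|p|^2\bigr)<1/(4s).\tag{5}$$

Let $|Y|\le N$, and delete from $Y$ the points having no representation. For each remaining $y=(X,h)$, fix the weight vector $\beta$ of one representation, and put
$$S_y=\{p:\beta_p>2W\theta h\}.$$
If $y$ has a $Z$-representation with weights $\alpha$, where $Z=P\cap w^\perp$ is a class, then (4) gives
$$\sum_p\beta_p(w\cdot p)^2=w^{\mathsf T}(\pi(\beta)-\pi(\alpha))w\le2W\theta h.$$
Since each $w\cdot p$ is an integer, this implies $S_y\subset Z$.

(iii) If $S_y$ is not small, its differences span a space of dimension at least $s$. It then lies in a single class for at most a fraction $q^{-s}$ of the vectors $c$. As $Nq^{-s}<1$, we can fix $c$ so that every $S_y$ contained in a class is small.

For each $y=(X,h)$ with $S_y$ small, create the marks $(p,h/\beta_p)$, $p\in S_y$. There are at most $2sN$ marks, whereas the classes satisfy
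$$\sum_Z|Z|^2/2\ge k^2/(4sq^2)>2sN.$$
Some class $Z$ therefore carries fewer than $|Z|^2/2$ marks.

Consider a $Z$-representation of a point $y\in Y$. Then $S_y\subset Z$, so $S_y$ is small. Let $\beta'$ agree with $\beta$ on $S_y$ and vanish elsewhere. By (3)–(5), $\|\alpha-\beta'\|_1<h/(4s)$. Since all $h_p<1$,
$$h/2\le\sum_{p\in S_y}\beta_ph_p\le2h.$$
Some $p\in S_y$ thus has $h/(4s)\le\beta_ph_p\le2h$. In particular $\beta_p>h/(4s)$, which forces $\alpha_p>0$. The mark $(p,h/\beta_p)$ detects the representation. ■

## 3. HOW MANY POINTS SUFFICE

The following lemma passes from a compact index set to a finite one. Together with Helly's theorem it also yields $\kappa(n,1)=1$.

**Lemma 3.1.** *Let $T$ be compact, and let $J_t$, $t\in T$, be subsets of a set $X$ such that $\{t:x\in J_t\}$ is open for each $x\in X$. If any $m$ of the $J_t$ can be pierced by $k$ points, then the same holds for the sets $J_t\cap F$, for some finite $F\subset X$.*

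Here and below, repetitions are allowed among the $m$ sets.

*Proof.* For each $Q\subset X$ with $|Q|\le k$, the tuples $(t_1,\dots,t_m)$ whose sets are pierced by $Q$ form an open subset of $T^m$. Take a finite subcover, and let $F$ be the union of the corresponding sets $Q$. ■

In the plane we use the following bound of Alon [1]. If a finite family of nonempty unions of at most $d$ closed intervals has no $k+1$ pairwise disjoint members, then $2d^2k$ points pierce it. Step (i) below adapts the device of Katchalski and Meir [13] for piercing triangles.

**Theorem 3.2.** *For every $k$, we have $\kappa(2,k)\le514k$.*

*Proof.* It suffices to pierce the open cones $C_t=\{\mu(x,1):x\in K_t,\ \mu>0\}\subset R^3$. For each finite $\tau\subset T$, choose unit vectors $x_1^\tau,\dots,x_k^\tau$ piercing the $C_t$ with $t\in\tau$. Take an ultrafilter containing all the sets $\{\tau:t\in\tau\}$, and let $p_i$ be the limit of $x_i^\tau$ along it.

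For each $t$ there is an index $i(t)$ such that $\{\tau:x^\tau_{i(t)}\in C_t\}$ belongs to the ultrafilter. Consequently $p_{i(t)}\in\operatorname{cl}C_t$, and any two cones with the same $i(t)$ meet.

Put $P=\{p_1,\dots,p_k\}$, and for $S\subset P$ put $C_t^S=C_t+\operatorname{cone}S$. These cones are open, and membership of a given vector is an open condition on $t$. Since $C_t$ is open, adding $p_{i(t)}$ to $S$ does not change $C_t^S$.

We construct $Y_5\subset Y_4\subset\dots\subset Y_1$ so that $Y_j$ pierces every $C_t^S$ with $|S|\ge j$. Then $Y_1$ pierces every $C_t$.

(i) Choose $e\in R^3$ so that, modulo $e$, the points of $P$ are nonzero and lie on distinct rays. Among five rays in a plane, some three consecutive ones span an angle less than $\pi$. So if $|S|\ge5$, there are $a,b,c\in S$ with $a$ and $c$ strictly on opposite sides of the plane spanned by $b$ and $e$.

The open cone $C_t^S$ meets that plane. It therefore contains $\mu b+e$ for all large $\mu$, or $\mu b-e$ for all large $\mu$. By compactness one $\mu$ serves all $t$ and $S$. Take $Y_5=\{\mu b\pm e:b\in P\}$.

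(ii) Let $1\le j\le4$. The pairs $(t,S)$ with $|S|=j$ and $C_t^S\cap Y_{j+1}=\varnothing$ form a compact space $T'$. Each such pair has $p_{i(t)}\in S$, since otherwise its cone would also be given by a set of size $j+1$. Put

$$J_{t,S}=\{(p,w):p\in S,\ w\perp p,\ |w|=1,\ w+\mu p\in C_t^S\text{ for some real }\mu\}.$$

This set lies in a disjoint union of circles, one for each $p\in P$. On each of $j$ circles it is an arc or the whole circle, being the trace of an open convex planar cone. Membership is an open condition on $(t,S)$.

Two of these sets with the same $i(t)$ meet, because their cones share a vector not parallel to $p_{i(t)}$. Hence any $k+1$ of them can be pierced by $k$ points. Apply Lemma 3.1 with $m=k+1$, and list $F$ circle by circle in cyclic order. Each $J_{t,S}\cap F$ is a union of at most 8 intervals of the list. By Alon's bound, $128k$ pairs $(p,w)$ pierce them all.

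For $p\in S$, the relation $w+\mu p\in C_t^S$ persists as $\mu$ grows. By compactness of $T'$, one $\mu$ makes the corresponding vectors $w+\mu p$ pierce all the remaining cones. Add these vectors to $Y_{j+1}$ to obtain $Y_j$.

In total, $|Y_1|\le2k+4\cdot128k$. ■

For higher dimensions, call a $k$-tuple $X=(x^1,\dots,x^k)$ of points of $R^n$ a *configuration*. The *trace* of an open half-space $H$ on $X$ is $\{i:x^i\in H\}$. A sequence of configurations is *calm* if the trace of every open half-space changes at most $2n$ times along it. What matters is that this number does not depend on $k$.

The next lemma is a finite form of a familiar property of indiscernible sequences (cf. the treatment of dp-rank in [18]). We prove it directly.

**Lemma 3.3.** *For all $n,k,M$, every sufficiently long sequence of configurations has a calm subsequence of length $M$.*

*Proof.* The *type* of a sequence is the set of sequences of traces that open half-spaces induce on it. By Ramsey's theorem, pass to a long subsequence $X_1,X_2,\dots$ in which, for each $r\le2n+4$, all subsequences of length $r$ have the same type. We show that it is calm.

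(i) For fixed $i$ and $H$, membership of $x_\nu^i$ in $H$ changes at most $2n+2$ times. Otherwise, on every subsequence of length $2n+4$, some half-space realizes one fixed alternating pattern in coordinate $i$. Take the terms numbered $3,6,\dots,3(n+2)$. Adjoining to each its predecessor or its successor puts it in an even or an odd position, as we please. Half-spaces then cut out every subset of a set of $n+2$ points, contrary to Radon's theorem.

(ii) Suppose that some trace changes $2n+1$ times. Then there are $n+1$ disjoint pairs of consecutive terms and indices $i_0,\dots,i_n$ such that one half-space separates the $j$th pair in coordinate $i_j$, for every $j$.

Take $n+1$ successive groups of $b+1$ terms, and keep from the $j$th group the points with index $i_j$. There are $b^{n+1}$ ways to choose a consecutive pair in each group. By equality of types, for each choice some half-space separates all the chosen pairs. But half-spaces cut out only $O(b^n)$ subsets of the kept points, and by (i) each subset serves at most $(2n+2)^{n+1}$ choices. This is impossible for large $b$. ■

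We need the following density theorem of Fox, Gromov, Lafforgue, Naor, and Pach [11]. For each semialgebraic $E\subset(R^d)^r$ and each $\gamma>0$ there is a $\delta>0$ with this property: if $\Omega\subset R^d$ is finite and at least a fraction $\gamma$ of $\Omega^r$ lies in $E$, then $E$ contains a product $\Omega_1\times\dots\times\Omega_r$ with $\Omega_j\subset\Omega$ and $|\Omega_j|\ge\delta|\Omega|$. The theorem extends to multisets by adding a coordinate that labels the copies.

**Lemma 3.4.** *For all $n,k,M$ there is an $m$ with the following property. Let $\mathcal F$ be a finite family of polytopes in $R^n$, any $m$ of which can be pierced by $k$ points. Then there are configurations $X_1,\dots,X_M$, and for each $K\in\mathcal F$ a map $\varphi:[M]\to[k]$, such that:*

(∗) *If $H\supset K$ is an open half-space, then in any collection of disjoint intervals $B\subset[M]$, all but at most $2n$ satisfy $x_\nu^i\in H$ for every $\nu\in B$ and $i\in\varphi(B)$.*

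*Proof.* By Lemma 3.3, choose $M'$ so that every sequence of length $M'$ has a calm subsequence of length $2M$. Averaging shows that, for any finite multiset $\Omega$ of configurations, at least a fraction $1/\binom{M'}{2M}$ of $\Omega^{2M}$ is calm. Calmness is semialgebraic by quantifier elimination. Let $\delta=\delta(n,k,M)\in(0,1)$ be given by the density theorem, and choose $m>nk$ with
$$m^{nk}(1-\delta/2)^{m-nk}<1.$$

For every probability measure on $\mathcal F$, some configuration misses members of total measure at most $\delta/2$. This is the usual sample compression argument [10]. The lexicographic minimum of a nonempty intersection of polytopes is that of the intersection of at most $n$ of them [16, Section 8.1]. So $m$ independent draws from $\mathcal F$ are always pierced by a configuration determined by a list of $nk$ of the draws. If the assertion failed, each of the $m^{nk}$ lists of positions would succeed with probability at most $(1-\delta/2)^{m-nk}$, contrary to the choice of $m$.

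By the minimax theorem there is thus a finite multiset $\Omega$ of configurations such that each $K\in\mathcal F$ is missed by fewer than $\delta|\Omega|$ of them. Take $\Omega_1,\dots,\Omega_{2M}$ from the density theorem, and fix $X_\nu\in\Omega_{2\nu-1}$.

Given $K$, choose $X'_\nu\in\Omega_{2\nu}$ having a point in $K$, and let $\varphi(\nu)$ be the index of that point. The sequence $X_1,X'_1,\dots,X_M,X'_M$ is calm. Hence, for all but at most $2n$ of the intervals $B$, the trace of $H$ is the same on all $X_\nu$ and $X'_\nu$ with $\nu\in B$. That trace contains $\varphi(B)$. ■

Our last tool is the same-type lemma of Bárány and Valtr [4] (see also [16, Section 9.3]). For all $n,L$ there is a $c>0$ such that any $L$ disjoint nonempty finite sets in $R^n$, with union in general position, have subsets of relative size at least $c$ for which no hyperplane meets $n+1$ of their convex hulls. Step (i) of the next proof follows the constructions of weak nets for points on a curve [2].

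**Theorem 3.5.** *Put $L=3n^2+3n+1$. There are numbers $C_n$ and $m=m(n,k)$ such that, if any $m$ members of a compact family in $R^n$ can be pierced by $k$ points, then the family can be pierced by $C_nk^{2-1/L}$ points.*

*Proof.* Put $b=L^{2L+1}$. Let $d\ge0$ be the least integer for which $\ell=(b/L)^d\ge k^{1-3/(2L)}$, and put
$$M=Lb^d=L\ell^{1+1/(2L)}.$$
Take $m$ from Lemma 3.4. By Lemma 3.1, it suffices to pierce a finite family of polytopes $\operatorname{conv}(K_t\cap F)$ to which Lemma 3.4 applies.

Replacing these polytopes by their closed $\varepsilon$-neighborhoods does not change the number of points needed, if $\varepsilon$ is small. Property (∗) holds for the neighborhoods even after the points $x^i_\nu$ are moved by less than $\varepsilon$. We may therefore assume that these points are distinct and in general position. For an interval $B$ write $x_B^i=x^i_{\min B}$.

Call $z$ *deep* for a list of $L$ points if every closed half-space containing $z$ contains at least $2n+1$ of them. By the centerpoint theorem, every such list has a deep point. Separation and (∗) give the following, for each member $K$ and its map $\varphi$.

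(∗∗) If $B_1,\dots,B_L$ are disjoint intervals and $i_j\in\varphi(B_j)$, then $K$ contains every point deep for $x_{B_1}^{i_1},\dots,x_{B_L}^{i_L}$.

(i) Divide $[M]$ into $L$ *root* intervals of length $b^d$. Divide each of these into $b$ equal *children*, and continue down to singletons. For each divided interval, each choice $B_1,\dots,B_L$ of $L$ of its children, and each $i\in[k]$, select a point deep for $x^i_{B_1},\dots,x^i_{B_L}$. This uses at most $\binom bLkM=O(k^{2-1/L})$ points.

Suppose that $K$ misses them all. By (∗∗), each index $i$ belongs to $\varphi(B)$ for fewer than $L$ children $B$ of any interval. Induction from the singletons gives
$$|\varphi(B)|\ge(b/L)^d=\ell\qquad\text{for every root }B.\tag{6}$$

(ii) Now let $B_1,\dots,B_L$ be the roots, and let $c$ be the constant of the same-type lemma. Call a box $S_1\times\dots\times S_L\subset[k]^L$ *good* if all $|S_j|\ge c\ell$ and a single point is deep for all lists $x^{i_1}_{B_1},\dots,x^{i_L}_{B_L}$ with $i_j\in S_j$.

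Every box whose sides have at least $\ell$ elements contains a good box. Indeed, apply the same-type lemma to its $L$ point sets, obtaining $A_1,\dots,A_L$. Consider the polytopes $\operatorname{conv}\bigcup_{j\in J}A_j$ with $|J|\ge L-3n$. Any $n+1$ of them contain a common $A_j$, since $L>3n(n+1)$. By Helly's theorem they all contain a point $z$. An open half-space meeting at least $L-2n$ of the $A_j$ contains at least $L-3n$ of them entirely, and so contains $z$. Thus $z$ is deep for every list with one point from each $A_j$.

Take a maximal collection of disjoint good boxes, and select a common deep point for each. This uses at most $(k/(c\ell))^L=O(k^{3/2})$ points. If $K$ satisfies (6), the box $\prod\varphi(B_j)$ contains a good box, and hence meets one in the collection. By (∗∗), $K$ contains the point selected for that box. ■

This proof does not use openness of the sets $K_t$, so it applies to every finite family of convex sets. Conversely, Lemma 3.1 turns the examples of Section 2 into finite families of polytopes, for any prescribed $m$. The exponent 2 is therefore the best dimension-independent one for finite families too, however large $m(n,k)$ is taken.

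## 4. SEMIINFINITE PROGRAMS WITH SEVERAL DECISIONS

Let $D$, $T$, and $g$ be as in (S). For nonempty $\tau\subset T$, consider the program

$$(\mathrm P_k.\tau)\qquad v_k(\tau)=\inf_{x_1,\dots,x_k\in D}\ \sup_{t\in\tau}\ \min_{i\in[k]}g(x_i,t),$$

in which $k$ decisions are prepared and the best one is used once $t$ is known. For $k=1$, the value of the full program is the supremum of the values of its finite subprograms. For larger $k$, matching that supremum may require more decisions.

**Theorem 4.1.** (a) *If $N\ge\kappa(n,k)$, then*
$$v_N(T)\le\sup\{v_k(\tau):\tau\subset T\text{ finite}\}.$$

(b) *Let $n$ and $k$ be as in Theorem 2.3 or 2.4, and let $N\ge1$ be less than the lower bound given there. Then there is a jointly continuous function $g$ on $R^{n+1}\times[0,1]$, convex and positively homogeneous in its first argument, for which*
$$v_k(\tau)=-\infty\ \text{ for every finite }\tau,\qquad v_N([0,1])=0.$$

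*Proof.* (a) For any real $\gamma$ above the supremum, the sets $\{x\in D:g(x,t)<\gamma\}$ form a compact family whose finite subfamilies are pierced by $k$ points. Hence $v_N(T)\le\gamma$.

(b) Take the family (1), which is uniformly bounded. The closure $\mathcal B$ of $\{\operatorname{cl}K_t\}$ in the Hausdorff metric is compact. Every $B\in\mathcal B$ contains some $K_t$. Indeed, if $\operatorname{cl}K_{t_j}\to B$, we may assume that $t_j\to t$, and each point of $K_t$ then lies in $K_{t_j}$ for all large $j$.

Map the Cantor set continuously onto $\mathcal B$. Across a gap whose endpoints have images $B$ and $B'$, pass by Minkowski interpolation from $B$ to $\operatorname{conv}(B\cup B')$, and from there to $B'$. These sets stay within the Hausdorff distance between $B$ and $B'$ of the set $B$, so we obtain a continuous path $B_u$, $0\le u\le1$.

Every $\operatorname{int}B_u$ contains some $K_t$, and every $K_t$ equals some $\operatorname{int}B_u$. Thus finitely many of these interiors can always be pierced by $k$ points, while $N$ points cannot pierce them all.

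Let $\sigma_u$ be the support function of $B_u$, and for $(x,\xi)\in R^n\times R$ put
$$g((x,\xi),u)=\max_{|w|=1}\bigl(w\cdot x-\xi\sigma_u(w)\bigr).$$
This function is jointly continuous, and it is convex and positively homogeneous in $(x,\xi)$. Comparing $w$ and $-w$ shows that it is nonnegative for $\xi\le0$. For $\xi>0$ it is negative exactly when $x/\xi\in\operatorname{int}B_u$.

Hence $v_k(\tau)<0$ for finite $\tau$, and homogeneity gives $v_k(\tau)=-\infty$. For any $N$ points there is a $u$ at which all $N$ values of $g$ are nonnegative. Since $g$ vanishes at the origin, $v_N([0,1])=0$. ■

## REFERENCES

1. N. Alon, Piercing $d$-intervals, *Discrete Comput. Geom.* **19** (1998), 333–334.
2. N. Alon, H. Kaplan, G. Nivasch, M. Sharir, and S. Smorodinsky, Weak $\varepsilon$-nets and interval chains, *J. ACM* **55** (2008), Article 28.
3. N. Alon and D. J. Kleitman, Piercing convex sets and the Hadwiger–Debrunner $(p,q)$-problem, *Adv. Math.* **96** (1992), 103–112.
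4. I. Bárány and P. Valtr, A positive fraction Erdős–Szekeres theorem, *Discrete Comput. Geom.* **19** (1998), 335–342.
5. A. Ben-Tal, E. E. Rosinger, and A. Ben-Israel, A Helly-type theorem and semiinfinite programming, "Constructive Approaches to Mathematical Models," Academic Press, New York, 1979, pp. 127–135.
6. D. Bertsimas and C. Caramanis, Finite adaptability in multistage linear optimization, *IEEE Trans. Automat. Control* **55** (2010), 2751–2766.
7. S. Bhore, R. Browne, and D. W. Zheng, Strong lower bounds for weak epsilon-nets, arXiv:2610.40982.
8. J. M. Borwein, Direct theorems in semi-infinite convex programming, *Math. Programming* **21** (1981), 301–318.
9. B. Bukh, J. Matoušek, and G. Nivasch, Lower bounds for weak epsilon-nets and stair-convexity, *Israel J. Math.* **182** (2011), 199–228.
10. S. Floyd and M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, *Machine Learning* **21** (1995), 269–304.
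11. J. Fox, M. Gromov, V. Lafforgue, A. Naor, and J. Pach, Overlap properties of geometric expanders, *J. Reine Angew. Math.* **671** (2012), 49–83.
12. W. He, Weak $\varepsilon$-nets in the plane: an $O(\varepsilon^{-3/2})$ upper bound and an $\Omega(\varepsilon^{-1}\log^4\frac1\varepsilon/(\log\log\frac1\varepsilon)^3)$ lower bound, arXiv:2612.43878.
13. M. Katchalski and A. Meir, On empty triangles determined by points in the plane, *Acta Math. Hungar.* **51** (1988), 323–328.
14. V. Klee, Infinite-dimensional intersection theorems, *Convexity, Proc. Symp. Pure Math., Amer. Math. Soc.* **VII** (1963), 349–360.
15. D. J. Kleitman and D. J. Kwiatkowski, A lower bound on the length of a sequence containing all permutations as subsequences, *J. Combin. Theory Ser. A* **21** (1976), 129–136.
16. J. Matoušek, "Lectures on Discrete Geometry," Springer, New York, 2002.
17. N. Rubin, Stronger bounds for weak epsilon-nets in higher dimensions, *Proc. 53rd ACM Symp. Theory of Computing* (2021); corrected full version on arXiv.
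18. P. Simon, "A Guide to NIP Theories," Cambridge Univ. Press, Cambridge, 2015.
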